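# When Does a Minimax Estimator Need Clustered Standard Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Abadie, Athey, Imbens and Wooldridge (2023), least squares needs a cluster adjustment once assignment probabilities vary across clusters. We ask whether that need belongs to the design or to the estimator. Outcomes are bounded. There are many large clusters of comparable and known sizes, all of them sampled, and assignment probabilities may come from any fixed distribution on $(0,1)$. We find the minimax mean squared error for the average treatment effect over all estimators, including its leading constant. Call the sampled treated units of a cluster, or its sampled controls, a cell, and let $K$ be the size of a cell. Among estimators that weight the units of a cell equally, some asymptotically minimax estimator needs no cluster adjustment if and only if, up to negligible terms, $\Pr(K=0)\le E[K^{-1};K>0]$. For symmetric beta assignment probabilities, an adjustment is needed only when the intracluster correlation of treatment exceeds about $0.55$. Given enough overlap or enough clusters, weights that do not use the assignment distribution come arbitrarily close to the minimax bound. In nondegenerate populations they give asymptotically valid confidence intervals of nearly the shortest worst-case length.

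## 1. Introduction

Suppose that a scholarship is awarded by lottery in every school district of a country, and that the odds differ across districts for reasons unrelated to the students. You regress later earnings on an indicator for winning. Abadie, Athey, Imbens and Wooldridge (2023, henceforth AAIW) show that the heteroskedasticity-robust standard error can then be far too small, and the conventional cluster standard error far too large. They construct standard errors that lie between the two. Their analysis takes the estimator as given, either least squares or fixed effects. Had you used a better estimator, would there have been anything to adjust?

Their formulas prompt the question. Let $A$ be the assignment probability of a cluster. When all clusters are sampled, the leading cluster term in the variance is proportional to $\operatorname{var}(A)$ for least squares and to $\operatorname{var}(A(1-A))$ for fixed effects. These terms can be large. In AAIW's third simulation design, the two estimators have normalized standard deviations of 14.50 and 12.14, while their robust standard errors are about 2.

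One response is to average the cluster-specific differences in means. That works if every cluster has many treated and many control units. But it gives large weights to isolated units, and it is undefined when a cluster has no units in one arm. A general answer has to cover the whole range between random and fully clustered assignment.

This article makes three contributions. All concern bounded outcomes and many large clusters of comparable, known sizes, with every cluster sampled. They allow any fixed distribution of $A$ on $(0,1)$.

The first is a formula for the asymptotic minimax mean squared error over all estimators. It depends on the distribution of the number of treated units and the number of controls observed in a cluster. If $A$ varies, the minimax risk is of smaller order than the worst-case variance of least squares.

The second answers the question in the title. Consider asymptotically minimax estimators that give equal weight to units in the same cluster and arm. We find the smallest cluster adjustment that such an estimator requires. It is governed by the amount by which the probability of an empty cell exceeds the expected reciprocal size of the cell. When there is no excess, no adjustment is needed, even where root-$N$ estimation is impossible.

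The third is a feasible procedure. The optimal weights need a normalization that depends on cluster size and on the unknown distribution of $A$. We obtain it by trimming larger clusters to the size of the cluster at hand, which makes the cluster contributions, after centering, exact martingale differences. The procedure requires either enough overlap or enough clusters. Its variance estimator is the robust one plus a correction that is zero unless empty cells are common.

Several ingredients are classical. The shrinkage weights are those of Scott and Smith (1969), and the use of beta priors to prove minimaxity goes back to Hodges and Lehmann (1950). The trimming device resembles the risk sets that Efron and Petrosian (1992) use for truncated data. With good overlap, our constant has the form of the bound in Hahn (1998), and the merits of averaging within-cluster contrasts are well known (Miratrix, Sekhon and Yu, 2013; Gibbons, Suárez Serrato and Urbancic, 2019). Khan and Tamer (2010) show that poor overlap slows convergence.

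Recent work addresses neighboring questions. Sudijono, Dobriban and Tchetgen Tchetgen (2026) and Hull (2026) give sharp minimax results for bounded outcomes when the researcher chooses the design. Chen, Valiant and Valiant (2020) compute linear weights that are approximately worst-case optimal for a known sampling distribution. Klosin and Roth (2026) and Yap (2026) optimize the variance estimator for a given point estimator. Ben-Michael, Feller and Keele (2026) study weighting when clusters are confounders. To our knowledge, the sharp constant without overlap, the threshold for clustering, and their attainment under an unknown assignment distribution are new.

Table 1 illustrates the results for $A\sim\mathrm{Beta}(a,a)$. The intracluster correlation of treatment is then $\rho=1/(2a+1)$. In every row, least squares has worst-case variance of order $L/N$ and needs a cluster adjustment.

**Table 1: Symmetric beta assignment probabilities**

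| Correlation of treatment | Minimax mean squared error | Adjustment needed? |
|---|---|---|
| $0<\rho<1/3$ | $\sim\dfrac4N\,\dfrac{1-2\rho}{1-3\rho}$ | no |
| $\rho=1/3$ | order $(\log L)/N$ | no |
| $1/3<\rho\le\rho^*$ | order $L^{1-a}/N$ | no |
| $\rho^*<\rho<1$ | order $L^{1-a}/N$ | yes |

*Notes:* Outcomes lie in $[-1,1]$. $N$ is the expected sample size, $L\to\infty$ is the expected sample size per cluster, and $\rho^*\approx0.55$. The last column is in the sense of Theorem 2.

## 2. A Framework for Comparing Estimators

### 2.1. Populations, Sampling, and Assignment

We use AAIW's sequence of populations and suppress its index. There are $n$ units in $m$ clusters of sizes $n_1\ge\dots\ge n_m$, with shares $\omega_j=n_j/n$. A population is any array of potential outcomes $y_i(1),y_i(0)\in[-1,1]$. The estimand is
$$\tau=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big).$$

All clusters are sampled, and each unit is sampled independently with probability $p\in(0,1]$. Independently of sampling, cluster $j$ draws $A_j$ from a distribution $F$, independently across clusters. Given $A_j$, its units are treated independently with that probability. The researcher knows the $n_j$ and observes the outcome $Y_i$, the treatment, and the cluster of each sampled unit.

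### 2.2. Cells

Cell $(j,w)$ consists of the sampled units of cluster $j$ with treatment $w\in\{0,1\}$. Its size is $K_{jw}$ and its mean outcome is $\bar Y_{jw}$. Means of empty cells, and ratios with an empty cell's size in the denominator, are set to zero. Define
$$\pi_{jw}=\Pr(K_{jw}=0),\qquad h_{jw}=E\big[K_{jw}^{-1};K_{jw}>0\big],\qquad e=E\Big[\frac1{1+K_{m1}}+\frac1{1+K_{m0}}\Big].$$

**Assumption 1.** $m\to\infty$, $n_1/n_m$ is bounded, and $e\to0$. In addition, either **(a)** $1/(A(1-A))$ is uniformly integrable along the sequence, or **(b)** $n_me\to\infty$.

Both $p$ and $F$ may change along the sequence. If $F$ is any fixed distribution on $(0,1)$ and $pn_m\to\infty$, then $e\to0$ and one of (a) and (b) holds automatically (Section A.1).

### 2.3. Estimators and the Robust Variance

The minimax risk is
$$\mathcal R^*=\inf_{\widehat\tau}\sup_y E(\widehat\tau-\tau)^2 .$$
The infimum covers all estimators, including nonlinear and randomized ones and those that use $p$ and $F$. An estimator is *asymptotically minimax* if its maximal risk is $(1+o(1))\mathcal R^*$.

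An estimator is *cell-weighted* if
$$\widehat\tau=\sum_{j=1}^m\omega_j\big(T_{j1}\bar Y_{j1}-T_{j0}\bar Y_{j0}\big).\tag{1}$$
The $T_{jw}$ may depend on all sampling and treatment indicators and on auxiliary randomization, but not on outcomes. Least squares and fixed effects are both cell-weighted.

A unit $i$ in cell $(j,w)$ receives weight $\gamma_i=\omega_jT_{jw}/K_{jw}$, and the robust variance estimator is
$$\widehat V^{\rm robust}=\sum_{i\text{ sampled}}\gamma_i^2Y_i^2 .$$
Section 4 also treats the usual version based on regression residuals.

## 3. The Minimax Risk and the Need to Cluster

### 3.1. The Minimax Risk

Consider one cell of random size $K$, with $\pi$ and $h$ defined as above. For $\theta\in[0,1]$, let
$$\lambda_\theta(K)=\frac{\theta K}{1+\theta(K-1)}\quad(K\ge1),\qquad\lambda_\theta(0)=0 .$$
This is the shrinkage factor of a random effects model with intracluster correlation $\theta$. Let
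$$b(\theta)=E\big[(1-\lambda_\theta(K))^2\big],\qquad d(\theta)=E\big[\lambda_\theta(K)^2/K\big].$$
If the cell receives weight $\lambda_\theta(K)$, then $b$ measures its exposure to variation in outcomes between clusters. Likewise, $d$ measures its exposure to variation within clusters.

The function $b$ decreases continuously from $1$ to $\pi$, and $d$ increases continuously from $0$ to $h$. If $\pi<h$, let $\theta^*$ be the point where they cross. Otherwise let $\theta^*=1$. Define
$$r=b(\theta^*)=\sup_{0<\theta<1}E\Big[\frac{\theta(1-\theta)}{1+\theta(K-1)}\Big].\tag{2}$$
Section A.1 proves the second equality and shows that
$$\tfrac12E[1/(1+K)]\le r\le E[1/(1+K)].\tag{3}$$
Write $r_{jw}$ for the value of $r$ at $K=K_{jw}$, and let
$$\mathcal R=\sum_{j=1}^m\omega_j^2(r_{j1}+r_{j0}).$$

**Theorem 1.** *Under Assumption 1, $\mathcal R^*/\mathcal R\to1$, and $\mathcal R$ is of exact order $e/m$. In case (a), $\mathcal R\sim E[1/(A(1-A))]/(pn)$.*

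For fixed nondegenerate $F$, AAIW's formula gives least squares an asymptotic variance of order $1/m$ when cluster means differ enough. The minimax risk is smaller by a factor of order $e$, which tends to zero.

### 3.2. The Smallest Cluster Adjustment

For a cell-weighted estimator, define the *shortfall* of the robust variance as
$$S(\widehat\tau)=\sup_y\Big\{E(\widehat\tau-\tau)^2-E\widehat V^{\rm robust}\Big\}.$$
Taking $y=0$ shows that $S\ge0$. We say that an asymptotically minimax estimator needs no cluster adjustment if $S=o(\mathcal R)$. With $x_+=\max(x,0)$, let
$$\Delta=\sum_{j,w}\omega_j^2\,(\pi_{jw}-h_{jw})_+ .$$

**Theorem 2.** *Under Assumption 1, every asymptotically minimax cell-weighted estimator has $S\ge\Delta-o(\mathcal R)$. One such estimator, which may use $p$ and $F$, has $S=\Delta+o(\mathcal R)$. Hence some asymptotically minimax cell-weighted estimator needs no cluster adjustment if and only if $\Delta=o(\mathcal R)$.*

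### 3.3. Discussion

The robust formula charges all variation in outcomes at the rate $d$. The true variance charges within-cluster variation at the rate $d$ and between-cluster variation at the rate $b$. The robust formula is therefore adequate when $b\le d$.

Minimax weights minimize the larger of $b$ and $d$, so they equalize the two whenever they can. The weights that protect against the worst population thus also remove the need to cluster. Equalization fails only because $b$ cannot fall below the probability of an empty cell. When that floor binds, the least favorable population is constant within clusters, and an adjustment of $\pi-h$ remains.

We restrict Theorem 2 to cell-weighted estimators because one can always inflate a robust variance by discarding observations within cells.

Outside Assumption 1, the comparison of $\pi$ with $h$ points the same way. Suppose that clusters are sampled with a fixed probability below one, or that a fixed $F$ has an atom at $0$ or $1$. With $F$ fixed and large clusters, $h_{jw}\to0$, while $\pi_{jw}$ stays away from zero in some arm. The second prior in Section A.4 then gives every cell-weighted estimator a maximal risk of order at least $1/m$. If the $T_{jw}$ are bounded, the expected robust variance is $o(1/m)$, so clustering is needed.

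## 4. A Feasible Estimator and its Variance

### 4.1. The Weights

Fix a tolerance $\eta\in(0,1)$. Given a distribution $Q$ for a pair of cell sizes, compute $\theta^*$ from the marginal for arm $w$ and put $\theta=\max(\theta^*,\eta)$. Define
$$T^Q_w(K)=\frac{\lambda_\theta(K)}{\max\{E_Q\lambda_\theta(K_w),\,1/2\}}.\tag{4}$$
Let $P_j$ be the distribution of $(K_{j1},K_{j0})$. The *oracle estimator* is (1) with $T_{jw}=T_w^{P_j}(K_{jw})$.

The denominator in (4) matters. Without it the bias can be of order $e$, which exceeds $\mathcal R^{1/2}$ when $me\to\infty$. The denominator also depends on cluster size, and no two clusters need have the same size. We estimate it as follows.

1. List the $n_l$ units of each cluster $l$ in an independent, uniformly random order. This only requires placing its sampled units at random among $n_l$ positions.
2. For each $j$ and each $l\le j$, count the sampled treated units and the sampled controls in the first $n_j$ positions of cluster $l$.
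3. Let $\widehat P_j$ be the empirical distribution of these $j$ pairs of counts.

The *feasible estimator* is (1) with $T_{jw}=T_w^{\widehat P_j}(K_{jw})$. It uses neither $p$ nor $F$. Trimming affects only the weights, and no outcome is discarded.

Let $\widehat\pi_{jw}$ and $\widehat h_{jw}$ be computed from $\widehat P_j$. The proposed variance estimator is
$$\widehat V=\widehat V^{\rm robust}+\sum_{j,w}\omega_j^2\,(\widehat\pi_{jw}-\widehat h_{jw})_+\,\bar Y_{jw}^2 .\tag{5}$$

### 4.2. Large Sample Properties

Let $b_{jw}$ and $d_{jw}$ be the values of $b$ and $d$ under $P_j$ at $\max(\theta^*,\eta)$. Let $\bar y_{jw}$ and $\overline{y^2}_{jw}$ be the averages of $y_i(w)$ and $y_i(w)^2$ in cluster $j$. Let $s_j^2$ be the variance of $y_i(1)-y_i(0)$ in that cluster, with divisor $n_j$. Define
$$
\begin{aligned}
v^{\rm robust}&=\sum_{j,w}\omega_j^2d_{jw}\overline{y^2}_{jw},\\
v&=v^{\rm robust}+\sum_{j,w}\omega_j^2(b_{jw}-d_{jw})\bar y_{jw}^2-\sum_j\omega_j^2s_j^2/n_j,\\
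v^+&=v^{\rm robust}+\sum_{j,w}\omega_j^2(\pi_{jw}-h_{jw})_+\bar y_{jw}^2 .
\end{aligned}
$$
The three terms of $v$ are the robust variance, a cluster term, and Neyman's finite population correction. By (A.2) in the appendix,
$$v\le v^+\le\mathcal R/(1-\eta).\tag{6}$$

**Assumption 2.** Either case (a) of Assumption 1 holds, or $me\to\infty$.

When small cells drive the risk, this asks for enough clusters to reveal how frequent such cells are. Let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution.

**Theorem 3.** *Under Assumptions 1 and 2, the feasible estimator has the following properties.*

*(i) Uniformly over populations,*
$$E(\widehat\tau-\tau)^2=v+o(\mathcal R),\qquad E|\widehat V^{\rm robust}-v^{\rm robust}|+E|\widehat V-v^+|=o(\mathcal R).$$
*In particular, its maximal risk is at most $(1+o(1))\mathcal R^*/(1-\eta)$.*

*(ii) For each $\kappa\in(0,1)$, the interval $\widehat\tau\pm z\widehat V^{1/2}$ has asymptotic coverage at least $1-\alpha$, uniformly over populations with $v^+\ge\kappa\mathcal R$. If $\Delta=o(\mathcal R)$, the same holds with $\widehat V^{\rm robust}$ in place of $\widehat V$.*

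*(iii) Part (ii) also holds for the weighted least squares regression of the outcome on a constant and the treatment, with weights $\gamma_i$. In that case $\widehat V^{\rm robust}$ is the usual Eicker–Huber–White variance, (5) uses cell means of residuals, and $v^+$ is computed from potential outcomes centered at their population means.*

The condition $v^+\ge\kappa\mathcal R$ excludes degenerate populations. When $\Delta=o(\mathcal R)$, it holds for some $\kappa$ if the $\overline{y^2}_{jw}$ are bounded away from zero.

By (6), the interval in (ii) has half-length at most $(1+o_p(1))\,z\sqrt{\mathcal R/(1-\eta)}$. No other estimator or cluster adjustment improves on this worst case by more than the tolerance.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $\kappa\in(0,1)$. Suppose that, uniformly over populations with $v^+\ge\kappa\mathcal R$, an interval has asymptotic coverage at least $1-\alpha$ and half-length at most $\ell\sqrt{\mathcal R}$ with probability tending to one. Then $\ell\ge z$.*

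## 5. Beta Assignment Probabilities

Let $F=\mathrm{Beta}(a,a)$ be fixed. Suppose that $m\to\infty$, $n_1/n_m$ is bounded, and $L=pn/m\to\infty$. Section A.7 derives the risks in Table 1. It also shows that, for $0<a<1$,
$$\frac{h_{jw}}{\pi_{jw}}\longrightarrow\varphi(a)=\sum_{l=1}^\infty\frac{a}{l(l-a)}.\tag{7}$$
The function $\varphi$ increases from zero to infinity and equals one at $a^*\approx0.41$. This value corresponds to $\rho^*=1/(2a^*+1)\approx0.55$. We obtain
$$\frac\Delta{\mathcal R}\longrightarrow\begin{cases}0,&\rho\le\rho^*,\\ 1-\varphi(a),&\rho>\rho^*.\end{cases}\tag{8}$$

There are thus two separate transitions. The root-$N$ rate is lost at $\rho=1/3$, but the need to cluster begins only at $\rho^*$.

Above $\rho^*$, omitting the correction in (5) is costly. Suppose that $m/L^a\to\infty$, so that Assumption 2 holds. In nondegenerate populations that are constant within clusters, the coverage of the robust interval tends to $2\Phi(z\sqrt{\varphi(a)})-1$. At $\rho=0.8$, a nominal 95 percent interval covers about 65 percent of the time.

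## 6. Implications for Practice

Consider a researcher who observes all clusters, with large samples in each. Variation in treatment rates across clusters is first a reason to reconsider the weights. Least squares and fixed effects pay for that variation in precision, and the AAIW standard errors are designed to report the cost. The weights in (4) avoid most of it. The logit-normal assignment probabilities in AAIW's simulations fall under case (a), where the root-$N$ rate is available and robust standard errors suffice.

The relevant diagnostic is a count. In each arm, and among clusters of a given size, compare the number of empty cells with the sum of the reciprocal sizes of the nonempty cells. Formula (5) makes this comparison automatically for unequal sizes.

These conclusions use AAIW's assumption that assignment probabilities are drawn independently of the clusters' outcomes and sizes. That assumption is what allows other clusters to stand in for an empty cell.

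## 7. Conclusion

In the large-cluster setting studied here, much of the need to cluster comes from the choice of estimator. For minimax cell-weighted estimators, the part that cannot be avoided is $\Delta$, which compares empty cells with small ones.

The results are asymptotic and concern worst-case risk, so other weights can do better in particular populations. We have not derived the sharp constant for bounded cluster sizes or for clustered sampling. In those settings the two arms interact at first order.

## Appendix

### A.1. Preliminary calculations

The constant $C$ depends only on $\eta$ and on the bound on $n_1/n_m$. For a pair of counts, let $X=(1+K_1)^{-1}+(1+K_0)^{-1}$. Write $X_j$ for its value in cluster $j$ and $e_j=EX_j$, so that $e=e_m$. Let $A^{(1)}=A$ and $A^{(0)}=1-A$.

*The functions $b$ and $d$.* For $K\ge1$, the choice $t=\lambda_\theta(K)$ minimizes $\theta(1-t)^2+(1-\theta)t^2/K$, and the minimum is $\theta(1-\lambda_\theta(K))$. Hence
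$$f(\theta):=\theta b(\theta)+(1-\theta)d(\theta)=\theta E[1-\lambda_\theta(K)],$$
and
$$f(\theta)\le\theta b(\theta^*)+(1-\theta)d(\theta^*)\le b(\theta^*)=f(\theta^*).$$
This proves (2). Direct calculation gives
$$1-\lambda_\theta(K)\le\frac1{\theta(1+K)},\qquad\frac{\lambda_\theta(K)^2}K\le\frac2{1+K}.\tag{A.1}$$
The first inequality and $f(1/2)=\frac12E[1/(1+K)]$ prove (3).

At $\theta=\max(\theta^*,\eta)$ we have
$$\max(b,d)\le\frac r{1-\eta},\qquad(b-d)_+=(\pi-h)_+,\qquad d\ge r-(\pi-h)_+ .\tag{A.2}$$
To check this, consider three cases. If $\theta^*=1$, then $b=r=\pi$ and $d=h$. If $\eta\le\theta^*<1$, then $b=d=r$. If $\theta^*<\eta$, then $b\le r\le d$ and $(1-\eta)d\le f(\eta)\le r$.

The same three cases show that, at this $\theta$,
$$b=\min\{M,b(\eta)\},\qquad d=\min\{M,d(1)\},\qquad M=\min_{\eta\le t\le1}\max\{b(t),d(t)\}.\tag{A.3}$$

*Orders of magnitude.* Given $A_j$, the count $K_{jw}$ is binomial, so
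$$E\frac1{1+K_{jw}}=E\frac{1-(1-pA^{(w)})^{n_j+1}}{(n_j+1)pA^{(w)}},\tag{A.4}$$
with the ratio read as one at $A^{(w)}=0$. This decreases in $n_j$, while its product with $n_j+1$ increases. Thus $e_j\le e\le Ce_j$, and (3) gives $\mathcal R\asymp e/m$. Since $X_j\ge1/n_j$, we also have $\mathcal R\ge1/(2n)$.

Jensen's inequality gives $e_j\ge2/(1+pn_j)$, so $e\to0$ implies $pn_m\to\infty$. The total $K_{j1}+K_{j0}$ is binomial with mean $pn_j$. A Chernoff bound then gives, uniformly in $j$,
$$g_j:=E\frac1{(1+K_{j1})(1+K_{j0})}=E\frac{X_j}{2+K_{j1}+K_{j0}}\le\frac{2e_j}{pn_j}+\exp(-pn_j/8)=o(e).\tag{A.5}$$

*Case (a).* Take any sequence of clusters $j$, and pass to a subsequence along which $F$ converges weakly. Uniform integrability implies that $E[1/A^{(w)}]$ tends to its finite value $H_w$ under the limit. Also, $K_{jw}/(pn_j)$ converges in distribution to the limit of $A^{(w)}$.

By (A.4), $\limsup pn_jE[1/(1+K_{jw})]\le H_w$. By Fatou's lemma, $\liminf pn_jf_{jw}(\theta)\ge(1-\theta)H_w$ for fixed $\theta\in(0,1)$. With (3), these give, uniformly in $j$,
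$$r_{jw}\sim E\frac1{1+K_{jw}}\sim\frac{E[1/A^{(w)}]}{pn_j},\qquad\liminf\frac{f_{jw}(\theta)}{r_{jw}}\ge1-\theta.\tag{A.6}$$
This proves the last claim of Theorem 1. Uniform integrability also gives
$$pn_j\pi_{jw}\le E\big[pn_j\exp(-pn_jA^{(w)})\big]\to0,$$
because the integrand is at most $1/A^{(w)}$ and tends to zero in probability. Hence $\Delta=o(\mathcal R)$ in case (a).

*Fixed $F$.* If $F$ is fixed on $(0,1)$ and $pn_m\to\infty$, cell sizes diverge in probability, so $e\to0$. If $E[1/(A(1-A))]$ is finite, (a) holds. Otherwise Fatou's lemma gives $pn_me\to\infty$, so (b) holds.

*Truncation.* Under Assumption 2, for every $\epsilon>0$,
$$\max_jE[X_j;X_j>\epsilon me]=o(e).\tag{A.7}$$
This is immediate if $me\to\infty$, because $X_j\le2$. In case (a), the nonnegative variables $pn_jX_j$ converge in distribution along the subsequences above, and their means converge to the mean of the limit. They are therefore uniformly integrable, which gives (A.7).

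Now let $\psi_1,\dots,\psi_J$ be an adapted sequence. Suppose each $|\psi_l|$ is at most $C$ times a variable distributed as some $X_j$. Then
$$E\Big|\sum_{l=1}^J\big(\psi_l-E[\psi_l\mid\text{past}]\big)\Big|\le J\,o(e)+Ce\sqrt{\epsilon mJ}.\tag{A.8}$$
To see this, split each $\psi_l$ according to whether $|\psi_l|>C\epsilon me$. The large parts are controlled by (A.7). The small parts have second moments at most $C\epsilon me^2$ and are orthogonal after conditional centering.

### A.2. The lower bound in Theorem 1

Choose numbers $\theta_{jw}\in(0,1]$ and draw independent variables $x_{jw}\in[-1,1]$ as follows. If $\theta_{jw}=1$, then $x_{jw}$ is a random sign. Otherwise $(1+x_{jw})/2$ is symmetric beta with both parameters equal to $(1-\theta_{jw})/(2\theta_{jw})$. In both cases, $x_{jw}$ has mean zero and variance $\theta_{jw}$.

Draw independent uniform variables $U_i$ on $[0,1]$. For $i$ in cluster $j$, put $y_i(w)=1$ if $U_i\le(1+x_{jw})/2$, and $y_i(w)=-1$ otherwise. This defines a prior on populations.

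Each unit is observed in at most one arm. Given the $x_{jw}$ and the design variables, the observed outcomes are therefore independent signs with means $x_{jw}$. By conjugacy, the $x_{jw}$ are independent given the data, with posterior means $\lambda_{\theta_{jw}}(K_{jw})\bar Y_{jw}$ and expected posterior variances $f_{jw}(\theta_{jw})$.

Let $\delta=\sum_j\omega_j(x_{j1}-x_{j0})$, and let $\widehat\delta$ be its posterior mean. For every estimator,
$$E(\widehat\tau-\delta)^2=\sum_{j,w}\omega_j^2f_{jw}(\theta_{jw})+E(\widehat\tau-\widehat\delta)^2.\tag{A.9}$$

Given the $x_{jw}$, the unit effects are independent, with means $x_{j1}-x_{j0}$ and second moments $2|x_{j1}-x_{j0}|$. Hence
$$E(\tau-\delta)^2\le\frac3n\max_{j,w}\theta_{jw}^{1/2}.\tag{A.10}$$

In case (b), take $\theta_{jw}=\theta^*_{jw}$. The sum in (A.9) equals $\mathcal R$, and (A.10) is $o(\mathcal R)$ because $n\mathcal R\asymp n_me\to\infty$.

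In case (a), take a common $\theta_{jw}$ that tends to zero slowly enough. By (A.6), the sum is $(1+o(1))\mathcal R$. Again (A.10) is $o(\mathcal R)$, now because $\mathcal R\ge1/(2n)$.

In both cases, Minkowski's inequality shows that every estimator has Bayes risk at least $(1-o(1))\mathcal R$ for $\tau$. The maximal risk is at least the Bayes risk.

### A.3. The variance of one cluster's contribution

Suppose that the pair of cell sizes in cluster $j$ has an arbitrary distribution $Q$. Given the sizes, let the cells be uniformly chosen disjoint subsets of the cluster. Put $T_w=T_w^Q(K_w)$ and $\xi_j=T_1\bar Y_{j1}-T_0\bar Y_{j0}$.

Let $S_{ww'}$ be the within-cluster covariances of the potential outcomes, with divisor $n_j-1$. Given nonzero sizes, the cell means have variances $S_{ww}(1/K_w-1/n_j)$ and covariance $-S_{10}/n_j$. Therefore
$$
\begin{aligned}
\operatorname{var}_Q\xi_j={}&\operatorname{var}_Q(\bar y_{j1}T_1-\bar y_{j0}T_0)+\sum_wS_{ww}E_Q[T_w^2/K_w]\\
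&-\frac1{n_j}E_Q\big[S_{11}T_1^2-2S_{10}T_1T_0+S_{00}T_0^2\big].
\end{aligned}
$$

Let $e_Q$, $g_Q$, $b_w^Q$ and $d_w^Q$ be the analogues under $Q$ of $e_j$, $g_j$, $b_{jw}$ and $d_{jw}$. By (A.1), the denominator in (4) lies in $[1/2,1]$ and is within $e_Q/\eta$ of one. Also, $b_w^Q$ and $d_w^Q$ are at most $Ce_Q$. It follows that
$$0\le T_w\le2,\qquad|T_w-1|\le C(X+e_Q),\tag{A.11}$$
and
$$\operatorname{var}_QT_w=b_w^Q+O(e_Q^2),\qquad E_Q[T_w^2/K_w]=d_w^Q+O(e_Q^2).$$
Applying (A.1) to $1-\lambda_\theta$ in both arms gives $|\operatorname{cov}_Q(T_1,T_0)|\le C(g_Q+e_Q^2)$. Since $1/n_j\le e_Q$, we conclude that
$$\operatorname{var}_Q\xi_j=\sum_w\Big(d_w^Q\overline{y^2}_{jw}+(b_w^Q-d_w^Q)\bar y_{jw}^2\Big)-\frac{s_j^2}{n_j}+O(g_Q+e_Q^2),\tag{A.12}$$
uniformly in $Q$ and in the population.

For the oracle estimator, the $\xi_j$ are independent, and $ET_{jw}=1$ once $e\le\eta/2$. Thus (A.5) and (A.12) give, uniformly over populations,
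$$E(\widehat\tau-\tau)^2=v+o(\mathcal R),\qquad E\widehat V^{\rm robust}=v^{\rm robust}+o(\mathcal R).\tag{A.13}$$
By (6), its maximal risk is at most $\mathcal R/(1-\eta)+o(\mathcal R)$. Since $\eta$ is arbitrary, this completes the proof of Theorem 1. ∎

### A.4. Proof of Theorem 2

We have $v-v^{\rm robust}\le\Delta$. By (A.13), the oracle estimator has $S\le\Delta+o(\mathcal R)$ for each fixed $\eta$. Letting $\eta\to0$ slowly enough preserves this bound and makes the estimator asymptotically minimax.

It remains to prove the lower bound. In case (a) it follows from $S\ge0$ and $\Delta=o(\mathcal R)$. In case (b), use the prior of Section A.2 with $\theta_{jw}=\theta_{jw}^*$. If $\widehat\tau$ is asymptotically minimax, (A.9) and (A.10) imply
$$E(\widehat\tau-\widehat\delta)^2=o(\mathcal R).$$

Both $\widehat\tau$ and $\widehat\delta$ are cell-weighted. Given the design variables and the weights, the cell means are independent and have mean zero under the prior. Let $\mathcal C$ be the set of cells with $\pi_{jw}>h_{jw}$. A nonempty cell in $\mathcal C$ has mean $\pm1$ and weight one in $\widehat\delta$. Hence
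$$\sum_{\mathcal C}\omega_j^2E\big[(T_{jw}-1)^2;K_{jw}>0\big]=o(\mathcal R).$$
Since $\sum_{\mathcal C}\omega_j^2h_{jw}\le\mathcal R$, Minkowski's inequality gives
$$\sum_{\mathcal C}\omega_j^2E[T_{jw}^2/K_{jw}]=\sum_{\mathcal C}\omega_j^2h_{jw}+o(\mathcal R).\tag{A.14}$$

Now use a second prior. For each $(j,w)\in\mathcal C$, let $y_i(w)$ equal one independent random sign throughout cluster $j$. Set all other potential outcomes to zero. In each such population, $E\widehat V^{\rm robust}$ equals the left side of (A.14). The average mean squared error is
$$\sum_{\mathcal C}\omega_j^2E\big(T_{jw}1\{K_{jw}>0\}-1\big)^2\ge\sum_{\mathcal C}\omega_j^2\pi_{jw}.$$
Some population therefore has a shortfall of at least $\Delta-o(\mathcal R)$. ∎

### A.5. Proof of Theorem 3

*An exact martingale structure.* Let $Z_l$ record the status of each position in the randomly ordered cluster $l$: sampled and treated, sampled and untreated, or not sampled. Statuses are exchangeable within clusters, so the sequences $Z_l$ and the orderings are mutually independent.

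Let $Z_l^j$ be the first $n_j$ entries of $Z_l$. Then $Z_1^j,\dots,Z_j^j$ are independent and identically distributed. Let $\mathcal F_j$ be generated by their unordered collection, with multiplicities, together with the sequences and orderings of all clusters $l>j$.

The collection at stage $j-1$ and the sequence $Z_j$ determine the collection at stage $j$. Hence $\mathcal F_m\subset\dots\subset\mathcal F_0$. The distribution $\widehat P_j$ is $\mathcal F_j$-measurable, and $\xi_j=T_{j1}\bar Y_{j1}-T_{j0}\bar Y_{j0}$ is $\mathcal F_{j-1}$-measurable.

Given $\mathcal F_j$, exchangeability makes $Z_j$ a uniform draw from the collection. The ordering of cluster $j$ remains uniform and independent of $Z_j$. Therefore Section A.3 applies exactly, conditional on $\mathcal F_j$, with $Q=\widehat P_j$. Hats below denote quantities computed under this $Q$.

*Bias.* Write
$$\widehat\tau-\tau=\sum_jD_j+B,\qquad D_j=\omega_j\big(\xi_j-E[\xi_j\mid\mathcal F_j]\big).$$
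The $D_j$ are martingale differences in the order $j=m,\dots,1$. Cluster $j$ contributes to $B$ only if the floor of $1/2$ in (4) binds. By (A.1), that requires $\widehat e_j>\eta/2$. The contribution is then at most $2\omega_j$ in absolute value.

The variable $\widehat e_j$ is an average of $j$ independent variables in $[0,2]$ with mean $e_j$. Once $e\le\eta/4$, its fourth central moment gives
$$\Pr(\widehat e_j>\eta/2)\le C(e/j^3+e^2/j^2).$$
By Minkowski's inequality,
$$EB^2\le C(e+e^2\log^2m)/m^2=o(\mathcal R).$$

*Conditional variances.* We have $E\widehat g_j=g_j$ and $E\widehat e_j^{\,2}\le e_j^2+2e_j/j$. Hence
$$\sum_j\omega_j^2E\big[\widehat g_j+\widehat e_j^{\,2}\big]=o(\mathcal R).\tag{A.15}$$

On $[\eta,1]$, the functions $(1-\lambda_\theta(K_w))^2$ and $\lambda_\theta(K_w)^2/K_w$ are bounded by $CX$. So are their derivatives in $\theta$, because $\partial_\theta\lambda_\theta(K)\le1/(\eta^2K)$ for $K\ge1$.

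For fixed $\theta$, (A.8) with $J=j$ bounds the expected absolute errors of $\widehat b_{jw}(\theta)$ and $\widehat d_{jw}(\theta)$ by $o(e)+Ce\sqrt{\epsilon m/j}$. Averaging over $j$ and then letting $\epsilon\to0$ gives $o(e)$. Replacing $[\eta,1]$ by a grid of mesh $t$ costs at most $Cte$ in expectation. The averaged bound therefore also holds for the supremum over $\theta$.

By (A.3), the values of $b$ and $d$ at the selected $\theta$ are Lipschitz functions of the two curves in the supremum norm. Thus
$$\sum_{j,w}\omega_j^2E\big(|\widehat b_{jw}-b_{jw}|+|\widehat d_{jw}-d_{jw}|\big)=o(\mathcal R).\tag{A.16}$$
Combining (A.12), (A.15) and (A.16) gives, uniformly over populations,
$$E\Big|\sum_jE[D_j^2\mid\mathcal F_j]-v\Big|=o(\mathcal R).\tag{A.17}$$
Together with the bound on $B$, this proves the first claim of (i).

*Variance estimators.* Cluster $j$ contributes at most $C\omega_j^2X_j$ to $\widehat V^{\rm robust}$. The conditional mean of its contribution is
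$$\omega_j^2\sum_w\big(\widehat d_{jw}+O(\widehat e_j^{\,2})\big)\overline{y^2}_{jw}.$$
Applying (A.8) with $J=m$, and then (A.15) and (A.16), gives $E|\widehat V^{\rm robust}-v^{\rm robust}|=o(\mathcal R)$.

In the correction term, $(\widehat\pi_{jw}-\widehat h_{jw})_+=(\widehat b_{jw}-\widehat d_{jw})_+$ by (A.2). By (A.16), we may replace this with $(\pi_{jw}-h_{jw})_+$, which is at most $e$. Finally, $E|\bar Y_{jw}^2-\bar y_{jw}^2|\le C\sqrt e\to0$. This proves (i).

*Coverage.* Let
$$G_j=X_j+\sum_w|\bar Y_{jw}-\bar y_{jw}|\,1\{K_{jw}>0\}.$$
By (A.11), and because the floor binds only when $\widehat e_j>\eta/2$, we have $|D_j|\le C\omega_j(G_j+\widehat e_j)$.

The expectation of a continuous convex function of a sample mean is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Given the cell sizes, the second and fourth moments of $G_j$ are therefore at most $CX_j$ and $CX_j^2$. For any $t,\epsilon>0$,
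$$E[G_j^2;G_j^2>tme]\le CE[X_j;X_j>\epsilon me]+C\epsilon e/t .$$
With (A.7) and (A.15), this gives the Lindeberg condition
$$\sum_jE[D_j^2;D_j^2>t\mathcal R]=o(\mathcal R)\quad\text{for every }t>0.$$

If a martingale difference array satisfies the Lindeberg condition, and its conditional variances sum in probability to a constant $s^2$ in the limit, its sum converges to $N(0,s^2)$ (Hall and Heyde, 1980, Corollary 3.1 and the following remarks).

Take any sequence of populations with $v^+\ge\kappa\mathcal R$. Pass to a subsequence on which $v/\mathcal R\to s^2$ and $v^+/\mathcal R\to s_+^2$. Then $s_+^2\ge\max(s^2,\kappa)$, and (A.17) and (i) give
$$(\widehat\tau-\tau)/\widehat V^{1/2}\stackrel d\longrightarrow N(0,s^2/s_+^2).$$
This proves uniform coverage. The claim for $\widehat V^{\rm robust}$ follows from $0\le v^+-v^{\rm robust}\le\Delta$.

*Weighted least squares.* Let $u_i(w)$ be $y_i(w)$ minus its population mean. The preceding arguments apply to $u$ after rescaling by $1/2$. The fitted mean in arm $w$ has error
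$$\frac{\sum_j\omega_jT_{jw}\bar U_{jw}}{\sum_j\omega_jT_{jw}},$$
where $\bar U_{jw}$ is the cell mean of $u$. Apply (i) to populations in which the other arm is zero. The numerator is $O_p(\mathcal R^{1/2})$ and the denominator is $1+O_p(\mathcal R^{1/2})$. The error of the regression coefficient therefore equals estimator (1) applied to $u$, plus $O_p(\mathcal R)$.

The residuals differ from the observed $u_i$ by $o_p(1)$, uniformly in $i$. Both $\sum_i\gamma_i^2$ and $\sum_{j,w}\omega_j^2\widehat\pi_{jw}$ are $O_p(\mathcal R)$. The residual-based variance estimators thus differ from those computed with $u$ by $o_p(\mathcal R)$, which proves (iii). ∎

### A.6. Proof of Theorem 4

Use the prior of Section A.2, under which all potential outcomes are $\pm1$. In case (b), outcomes are constant within the cluster for each cell with $\pi_{jw}\ge h_{jw}$, so (A.2) gives $v^+\ge\mathcal R$. In case (a), it gives $v^+\ge\mathcal R-\Delta=(1-o(1))\mathcal R$. The prior is thus eventually supported on the stated class.

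Let $\widetilde\tau$ be the midpoint of the interval. By the hypotheses and (A.10), for every $t>0$,
$$\liminf\Pr\big(|\widetilde\tau-\delta|\le(\ell+t)\sqrt{\mathcal R}\big)\ge1-\alpha .$$

A beta variable whose parameters sum to $c$ is sub-Gaussian with variance proxy $1/(4(1+c))$ (Marchal and Arbel, 2017). The posterior variance and fourth central moment of $x_{jw}$ are therefore at most $CX_j$ and $CX_j^2$. These bounds also hold when $\theta_{jw}=1$, since the posterior is then degenerate unless the cell is empty.

By (A.8), the posterior variance of $\delta$ is $(1+o_p(1))\mathcal R$. By (A.7), $\max_jX_j=o_p(me)$, while $\sum_jX_j=O_p(me)$. Hence $\sum_j\omega_j^4X_j^2=o_p(\mathcal R^2)$.

Lyapunov's theorem, applied given the data, shows that the posterior of $(\delta-\widehat\delta)/\sqrt{\mathcal R}$ converges to the standard normal in probability. Uniformly over its location, an interval of half-length $(\ell+t)\sqrt{\mathcal R}$ has posterior probability at most $2\Phi(\ell+t)-1+o_p(1)$. Therefore $\ell+t\ge z$ for every $t>0$. ∎

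### A.7. Calculations for Section 5

Write $L_j=pn_j$. By symmetry it suffices to consider the treated arm.

If $a>1$, case (a) holds, so $\Delta=o(\mathcal R)$. The constant in Table 1 follows from
$$E\frac1{A(1-A)}=\frac{2(2a-1)}{a-1}=\frac{4(1-2\rho)}{1-3\rho}.$$

By (A.4), $E[1/(1+K_{j1})\mid A_j=x]\asymp\min\{1,1/(L_jx)\}$. Integration gives $e\asymp(\log L)/L$ for $a=1$ and $e\asymp L^{-a}$ for $a<1$. For $a=1$ we have $\pi_{jw}\le1/L_j$, so again $\Delta=o(\mathcal R)$.

Let $a<1$. Values $A_j>1/2$ contribute $O(1/L_j)=o(L_j^{-a})$ to $\pi_{j1}$ and $h_{j1}$. On the remaining range, substitute $t=L_jx$. For fixed $t$, the count converges to a Poisson variable with mean $t$. The rescaled integrands are dominated by a multiple of $t^{a-1}\min(1,1/t)$. Hence
$$L_j^a\pi_{j1}\to\frac{\Gamma(a)}{\mathrm B(a,a)},\qquad L_j^ah_{j1}\to\frac1{\mathrm B(a,a)}\sum_{s\ge1}\frac{\Gamma(s+a)}{s\cdot s!}.$$
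The binomial series gives
$$\sum_{s\ge1}\frac{\Gamma(s+a)}{\Gamma(a)\,s\cdot s!}=\int_0^1\frac{(1-x)^{-a}-1}x\,dx=\sum_{l\ge1}\Big(\frac1{l-a}-\frac1l\Big)=\varphi(a).$$
This proves (7).

If $\varphi(a)\ge1$, then $(\pi_{jw}-h_{jw})_+=o(e)$. If $\varphi(a)<1$, then eventually $\theta^*_{jw}=1$ and $r_{jw}=\pi_{jw}$ in every cell. This proves (8). In the latter case, populations that are constant within clusters have $v=v^+$ and $v^{\rm robust}/v\to\varphi(a)$. The limiting coverage stated in Section 5 then follows from the central limit theorem in Section A.5. ∎
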